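# Multi-view planted matching is as hard as finding one hidden tuple

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rows of $K$ shuffled Gaussian views of $n$ objects can be matched up to $o(n)$ errors once the shared information $J$ of one object exceeds $\log n$. Wang and Hu, who proved this, asked whether $O(n^2\,\mathrm{poly}(d,K))$ operations suffice for every covariance. We show that the answer is negative under any one of three standard hardness assumptions.

- For every $K\ge3$ there are laws in polylogarithmic dimension that are as hard to match as planted $K$-SUM is to solve.
- In the high-dimensional common-signal model, throughout the window $4/K<b<4/(K-1)$ between the two recovery thresholds, the optimal exponent equals that of average-case $K$-clique up to an additive constant.
- A single exponent for all weakly correlated laws would give a single exponent for learning sparse noisy parities and juntas.

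All three lower bounds follow from one reduction, which turns a decoder for the full matching into an algorithm that finds one correlated tuple among independent rows. The reduction needs no outliers, and it applies to every decoder that matches a positive fraction of the objects.

## 1 Introduction

Record linkage, multi-camera tracking and the integration of single-cell assays share a basic step. Several unordered lists describe the same objects, and the entries that belong to one object must be grouped. In the Gaussian model of this task, each of $n$ objects has a tuple of $K$ feature vectors of dimension $d$, drawn from a known law. Each of the $K$ views shows one vector per object, in random order.

Wang and Hu [WH26] showed that almost all objects can be matched when the shared information $J$ of a tuple exceeds $\log n$, and not when it is smaller. Their general decoder tests all $n^K$ candidate tuples. In the common-signal model of [WYFM26], any two views have correlation $\rho$ in each coordinate, and the signal is $b=d\rho^2/\log n$. There the almost-exact and exact thresholds are $b=4/K$ and $b=4/(K-1)$. Their layered screening reaches the first threshold in quadratic time for $K=3,4$, and with exponent $K/4+O(1)$ in general. They ask whether $O(n^2\,\mathrm{poly}(d,K))$ operations can suffice, both in this model and for every covariance. Their lower bounds concern particular decoders.

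There is a reason to hope for a fast algorithm. Every row belongs to exactly one true tuple, and scaling or message-passing methods can exploit this constraint. The same constraint blocks the usual hardness proofs. A reduction from a problem with one hidden solution has to supply partners for all of its decoy rows. It then knows a perfect matching, and the decoder could return that matching without revealing anything. We show that near the threshold it cannot do so.

**Results.** The number of views is fixed, and thresholds hold with fixed margins. Each theorem is an unconditional reduction.

1. **Matching is as hard as finding one hidden tuple.** Suppose that some rare subpopulation of objects is too weakly correlated to be matched. Then any decoder that matches a positive fraction of all objects also finds a single true tuple among independent rows (Theorem 2).
2. **General covariances are as hard as $K$-SUM.** There are laws with $d=O(\log^2n)$ and $J>\log n$ that can be matched with exponent $\lceil K/2\rceil$, and for which a decoder with exponent $c$ solves planted $K$-SUM with exponent $c+\epsilon$ (Theorem 3). Under the average-case $K$-SUM conjecture, quadratic time fails from $K=5$ on.
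3. **A common signal is equivalent to average-case clique.** For $4/K<b<4/(K-1)$ and large polynomial $d$, matching and finding a $K$-clique in a random graph have the same exponent up to an additive constant (Theorem 4, Corollary 5). Improving the leading term $K/4$ of layered screening would therefore improve it for clique.
4. **Weak correlations are as hard as sparse parities.** If one exponent sufficed for all weakly correlated laws with $J>\log n$, then $t$-sparse noisy parities and $t$-juntas could be learned with an exponent independent of $t$ (Theorem 6).

**Techniques.** Rare subpopulations appear in [WH26, Theorem 9] as an obstruction to exact recovery. We use one as a place to store the decoy rows. The main step shows that such a subpopulation can absorb a defect: it changes little if one row of each view is taken from a different object. This follows from an entropy inequality and a first-moment bound. The argument is related to the entropy method of Johansson, Kahn and Vu [JKV08] for perfect matchings in random hypergraphs.

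Several auxiliary steps are known. Amplification by subsampling is in the spirit of [HS23, ASSVV24]. The passage from edges to Gaussian variables is a rejection kernel [MW15, BBH18]. Gram–Schmidt coefficients are used for reductions in [BH25]. The link between parities and conjunctions goes back to work on agnostic learning [KKMS08, Fel12].

**Related work.** *Matchings and partitions.* Even, Giraud and Verzelen [EGV25] prove low-degree lower bounds for the common-signal model, which indicate a gap when $K$ grows. Villani and Yang [VY26] conjecture a gap for matchings planted in random hypergraphs. The obstacle described above also arises for planted colorings, where the reduction of [KVWX23] leaves a fraction of the vertices unplanted.

*The source problems.* At its threshold, average-case $K$-clique can be solved with exponent $K/4+O(1)$ [Ama10], and we know of no algorithm with a smaller leading term. Rossman proved that $K/4$ is necessary for bounded-depth circuits, and a corresponding bound for monotone circuits [Ros08, Ros14]; see [LRR17] for the partite problem. The average-case $K$-SUM conjecture asserts that the exponent $\lceil K/2\rceil$ is optimal [ASSVV24]. A reduction from worst-case lattice problems gives separate evidence that this exponent is unbounded [BSV21]. For $t$-sparse parities with constant noise, the known algorithms have an exponent linear in $t$ [Val15].

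## 2 Model and notation

Fix $K\ge3$ and a nondegenerate centered Gaussian law $P=P_n$ on tuples $(X^1,\dots,X^K)$. An *instance of size $n$* consists of $n$ independent tuples, with each view shuffled uniformly and independently. An *alignment* partitions the rows into $n$ tuples, each with one row per view. A decoder outputs an alignment. Its *overlap* is the expected fraction of true tuples that it outputs in full, and it is *almost exact* if the overlap tends to one. Algorithms are randomized and, as in [WH26], we count operations on real numbers. "With high probability" means with probability $1-o(1)$.

Let $\Gamma$ be the product of the view marginals of $P$. For $B\subseteq[K]$ put $C_B=D(P_B\|\Gamma_B)$. The shared information is
$$J=\min_{|\mathcal P|\ge2}\frac{C_{[K]}-\sum_{B\in\mathcal P}C_B}{|\mathcal P|-1},$$
where $\mathcal P$ ranges over partitions of the views. We use two facts from [WH26, Theorem 1 and Appendix A].

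- **(F1)** If $\liminf J/\log n>1$, the *partition tests* accept a true tuple with high probability, and accept $o(n)$ false tuples in expectation. Hence any list of candidates that contains $n-o(n)$ true tuples in expectation yields an almost exact decoder: keep a maximal disjoint family of accepted candidates and complete it.
- **(F2)** For every Gaussian law, $\operatorname{Var}_P\log(dP_B/d\Gamma_B)\le2K^2C_B$.

Our laws have two independent groups of coordinates:
$$P=P^0\otimes N(0,I+E).\tag{1}$$
The Gaussian law $P^0$ is arbitrary and may be absent. We assume that its divergences satisfy $C_B(P^0)/\log n\to u(B)<\infty$. The second group is weakly correlated. The matrix $E$ has zero diagonal blocks, $h=\|E\|_{\rm op}\to0$, and $\|E_{ac}\|_F^2/(2\log n)\to w_{ac}<\infty$. Put $w(B)=\sum_{a<c\in B}w_{ac}$. Expanding the log-determinant gives
$$C_B(P)/\log n\to u(B)+w(B).\tag{2}$$

## 3 One hidden tuple

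In the *hidden-tuple problem of length $L$* we are given $K$ lists of $L$ rows. One row of each list, at a uniformly random position, is hidden, and these $K$ rows have joint law $P$. All other rows are independent draws from their view marginals. The task is to find the hidden rows.

**Definition 1.** A number $\theta\in(0,1)$ is an *ambiguous exponent* of the law (1) if, for some $x\in(0,1)$,
$$\theta<1-x^2w([K])\qquad\text{and}\qquad u(B)+(1-x)^2w(B)<(|B|-1)\theta\quad\text{whenever }|B|\ge2.$$

The first inequality says that more than $n^\theta$ objects look as if $E$ had been multiplied by $1-x$. The second says that no set of views carries enough information to match $n^\theta$ such objects. Both can hold while $J>\log n$, because weakening the correlations has a cost of order $x^2$ and removes information of order $x$.

**Theorem 2 (Hidden tuples reduce to matching).** *Let $\theta$ be an ambiguous exponent. Fix $\lambda>\theta$ and $\eta>0$, and let $L=n^{\lambda+o(1)}$. There is a procedure for the hidden-tuple problem of length $L$ that makes $\lceil n^{K(\lambda-\theta)+\eta}\rceil$ calls to a decoder for instances of size $n$. If the decoder has overlap $\alpha$, then one of the returned alignments contains the hidden tuple with probability at least $\alpha-o(1)$.*

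Preparing a call takes $O(n)$ Gaussian samples and density evaluations. For the laws below, this is $O(nd)$ operations.

**Proof idea.** Take about $n^\theta$ input rows and give each of them new partners, drawn from the weakened law. These objects replace the rare subpopulation of an otherwise ordinary instance. The hidden rows now lie in $K$ different objects. The same data have a second explanation, in which the hidden rows form one ordinary object and the rest of the subpopulation is matched differently. We show that the first explanation is at least $n^{-o(1)}$ times as likely as the second, on most data generated by the second. Under the second explanation the decoder must output the hidden tuple as often as any other object. Repetition removes the factor $n^{-o(1)}$ (Appendix A).

## 4 General covariances

In *planted $K$-SUM* we are given $K$ lists of $n$ uniform elements of $\mathbb Z_M$, where $M=n^K$. They are conditioned on the event that a uniformly chosen tuple, with one element from each list, sums to zero. The task is to find a tuple with sum zero.

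**Theorem 3 ($K$-SUM).** *For every $K\ge3$ and $\epsilon\in(0,1)$ there is a Gaussian law with $d=O(\log^2n)$ and $\liminf J/\log n>1$ for which the following hold.*

*(a) Some almost exact decoder uses $n^{\lceil K/2\rceil+o(1)}$ operations.*

*(b) A decoder with overlap $\alpha$ and $O(n^c)$ operations, $c\ge1$, solves planted $K$-SUM with probability $\alpha-o(1)$ in $O(n^{c+\epsilon})$ operations.*

A positive answer to the question of Wang and Hu would therefore solve planted $K$-SUM in $O(n^{2+\epsilon})$ operations for every $K$ and every $\epsilon>0$.

**Proof idea.** One scalar coordinate satisfies a nearly exact linear constraint, as in [WH26, Remark 7], with slightly too little information for matching. A faint common signal lifts $J$ above $\log n$ and creates an ambiguous subpopulation. The $K$-SUM instance supplies the fractional parts of the scalars. The reduction guesses their integer parts and the faint signal (Appendix B).

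## 5 Weak correlations

Let $H$ be a graph on $[K]$ with adjacency matrix $A$ and $e>0$ edges, of which $e(B)$ lie inside $B$. Call $H$ *balanced* if $e(B)/(|B|-1)\le e/(K-1)$ whenever $|B|\ge2$. Complete graphs and complete bipartite graphs are balanced. For fixed $D>0$ define
$$P_{H,D}=N\big(0,(I+\rho A)\otimes I_d\big),\qquad e\,d\rho^2/2=D\log n .$$
For balanced $H$ and $d/\log n\to\infty$, equation (2) gives $J/\log n\to D/(K-1)$. We consider the window $K-1<D<K$. When $H$ is complete, this is the common-signal model with $4/K<b<4/(K-1)$.

The *planted $H$ problem* has $K$ parts of $L$ vertices. Between parts that are adjacent in $H$, edges appear independently with probability $p=L^{-K/e}$. A copy of $H$, with one vertex in each part, is then added at a uniform position. A *finder* succeeds if it outputs a list of copies that includes the planted one.

Before planting, the expected number of copies is one. The planted law therefore has density equal to the number of copies. So a finder that succeeds with high probability also solves the unplanted problem: it misses an existing copy with probability $o(1)$.

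**Theorem 4 (Matching and subgraph search).** *Let $H$ be balanced, $K-1<D<K$ and $d=\lceil n^\beta\rceil$.*

*(a) Let $\beta\ge1$ and $c\ge\beta+2$. A decoder for $P_{H,D}$ with overlap $\alpha$ and $O(n^c)$ operations gives a finder with success probability $\alpha-o(1)$ and $O(L^{c+1})$ operations.*

*(b) Let $H$ be complete, $\beta>2$ and $c\ge2$. A finder with success probability $1-o(1)$ and $O(L^c)$ operations gives an almost exact decoder with $O(n^{c+2}+n^{\beta+2})$ operations.*

Let $c_{\rm match}$ be the infimum of the exponents of almost exact decoders. Let $c_{\rm clique}$ be the infimum of the exponents of finders for the complete graph that succeed with high probability.

**Corollary 5 (A common signal).** *For $4/K<b<4/(K-1)$ and $d=n^3$,*
$$c_{\rm clique}\le\max\{c_{\rm match},5\}+1,\qquad c_{\rm match}\le\max\{c_{\rm clique}+2,\,5\}.$$

Layered screening uses $O(n^2d+n^{K/4+3/2})$ operations [WH26, Theorem 17]. If Rossman's exponent $K/4$ is necessary for general algorithms, then layered screening is optimal up to an additive constant in the exponent.

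In the *sparse parity problem* with parameters $t\ge2$ and $\delta\in(0,1)$, we receive independent samples $z\in\{\pm1\}^L$ with probabilities $2^{-L}(1+\delta\prod_{i\in S}z_i)$. The task is to find the set $S$, which has size $t$. This includes learning a parity of $t-1$ variables with noise rate $(1-\delta)/2$, with the label written as one more coordinate.

**Theorem 6 (Sparse parities).** *Let $\kappa=\log_2(1+\delta)$ and $K\ge t+t^2/\kappa$. Let $H$ be complete bipartite with sides $t$ and $K-t$, let $K-1<D<K$, and let $d=n$. A decoder for $P_{H,D}$ with overlap bounded away from zero and $O(n^c)$ operations, $c\ge3$, solves the sparse parity problem with high probability in $L^{c+1+o(1)}$ operations.*

Learning $t$-juntas under the uniform distribution reduces to learning parities of at most $t$ variables with noise rate at most $1/2-2^{-t}$, with no change in the exponent [FGKP09]. This gives the statement about juntas in the introduction.

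**Proof idea.** In high dimension, the Gram–Schmidt coefficients of the rows behave like independent Gaussian edge weights. This translates between graphs and vectors in both directions (Appendix C). For Theorem 6, we take conjunctions of parity samples. These produce sparse rows in which the coordinates of $S$ are all present more often than chance. After dilution, this is statistically indistinguishable from a planted biclique (Appendix D).

## 6 Discussion

**Signal strength.** The reduction needs an ambiguous subpopulation. For a common signal, one exists when $b<4/(K-1)$. We do not know a comparable reduction above the exact-recovery threshold.

**Dimension.** Theorem 2 applies to the common-signal model whenever $d/\log n\to\infty$, but our comparison with cliques needs $d\ge n$. Because of this and the additive losses, we do not decide whether five views with a common signal can be matched in $O(n^2d)$ operations.

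## References

- [Ama10] K. Amano. $k$-subgraph isomorphism on AC$^0$ circuits. *Comput. Complexity*, 2010.
- [ASSVV24] S. Agrawal, S. Saha, N. Schwartzbach, A. Vanukuri, P. Vasudevan. $k$-SUM in the sparse regime. CRYPTO 2024.
- [BBH18] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.
- [BH25] G. Bresler, A. Harbuzova. Computational equivalence of spiked covariance and spiked Wigner models via Gram–Schmidt perturbation. 2025.
- [BSV21] Z. Brakerski, N. Stephens-Davidowitz, V. Vaikuntanathan. On the hardness of average-case $k$-SUM. RANDOM 2021.
- [EGV25] B. Even, C. Giraud, N. Verzelen. Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables. 2025.
- [Fel12] V. Feldman. A complete characterization of statistical query learning with applications to evolvability. *J. Comput. Syst. Sci.*, 2012.
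- [FGKP09] V. Feldman, P. Gopalan, S. Khot, A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.*, 2009.
- [HS23] S. Hirahara, N. Shimizu. Hardness self-amplification: simplified, optimized, and unified. STOC 2023.
- [JKV08] A. Johansson, J. Kahn, V. Vu. Factors in random graphs. *Random Structures Algorithms*, 2008.
- [KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
- [KVWX23] P. Kothari, S. Vempala, A. Wein, J. Xu. Is planted coloring easier than planted clique? COLT 2023.
- [LRR17] Y. Li, A. Razborov, B. Rossman. On the AC$^0$ complexity of subgraph isomorphism. *SIAM J. Comput.*, 2017.
- [MW15] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.*, 2015.
- [Ros08] B. Rossman. On the constant-depth complexity of $k$-clique. STOC 2008.
- [Ros14] B. Rossman. The monotone complexity of $k$-clique on random graphs. *SIAM J. Comput.*, 2014.
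- [Val15] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 2015.
- [VY26] L. Villani, D. Yang. Planted matchings in random hypergraphs. arXiv:2612.05323.
- [WH26] R. Wang, J. Hu. Shared information governs multi-view planted matching. arXiv:2611.32892.
- [WYFM26] T. Wee, K. Yang, Z. Fan, C. Mao. Geometric planted matchings in high dimensions: the power of multiple views. arXiv:2607.09026.

## Appendix A. Proof of Theorem 2

We use the following change of measure here and in Appendix B.

**Lemma 7.** *Let $\mathsf H$ and $\mathsf R$ be laws of a pair $(X,Y)$ whose $X$-marginals are within $o(1)$ in total variation. Suppose that $\mathsf H\le\Lambda\mathsf R$ on an event of $\mathsf H$-probability $1-o(1)$. If $S(X,Y)\in[0,1]$ and $\mathbb E_{\mathsf H}S\ge\alpha-o(1)$, then*
$$\mathsf R\Big(\mathbb E_{\mathsf R}[S\mid X]\ge\frac1{\Lambda\log n}\Big)\ge\alpha-o(1).$$

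*Proof.* Let $\mathcal B$ be the set of values of $X$ at which the inner inequality fails. Then $\mathbb E_{\mathsf H}[S\mathbf 1_{\mathcal B}]\le o(1)+\Lambda\,\mathbb E_{\mathsf R}[S\mathbf 1_{\mathcal B}]=o(1)$. Hence $\mathsf H(\mathcal B^c)\ge\alpha-o(1)$. The same bound holds for $\mathsf R$, because the $X$-marginals are close. ∎

### A.1 The rare subpopulation

Take $x$ from Definition 1 and put $Q=P^0\otimes N(0,I+(1-x)E)$. The laws $P$ and $Q$ have the same view marginals. Write $f$ and $g$ for their densities with respect to $\Gamma$, and $g_B=dQ_B/d\Gamma_B$. In particular $g_{\{a\}}=1$.

Let $e_j$ be the eigenvalues of $E$, and put $r_j=(1+(1-x)e_j)/(1+e_j)$. Under $Q$, the variable $\log(g/f)$ has mean and variance
$$\tfrac12\sum_j(r_j-1-\log r_j)=\big(x^2w([K])+o(1)\big)\log n,\qquad \tfrac12\sum_j(r_j-1)^2=O(\log n).$$
Fix $\gamma$ with $x^2w([K])<\gamma<1-\theta$. Let $\bar Q$ be the law with density
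$$\bar g=\zeta^{-1}\min\{g,\,n^\gamma f\},\tag{3}$$
where $\zeta$ is the normalizing constant. By Chebyshev's inequality $\zeta\to1$. Thus $\bar Q\le Q/\zeta$, and $\bar Q$ is within $o(1)$ of $Q$ in total variation.

Mark a tuple drawn from $P$ with probability $\min\{1,n^{-\gamma}g/f\}$. It is marked with overall probability $\zeta n^{-\gamma}$, and a marked tuple has law $\bar Q$.

### A.2 One call to the decoder

Put $N=\lfloor n^\theta\rfloor$ and $m=KN$. Given $K$ lists of length $N$, proceed as follows.

1. Complete each of the $m$ input rows to a tuple, by sampling its other views from $Q$ given that row. Keep the tuple with probability $\min\{1,n^\gamma f/g\}$. Otherwise replace it by a fresh sample from $\bar Q$.
2. Draw $n-1$ tuples from $P$, mark them, and delete the first $m-1$ marked ones. Give up if there are fewer. This has probability $o(1)$, because $n^{1-\gamma}\gg m$.
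3. Merge the two collections, shuffle each view, and call the decoder on the resulting $n$ rows per view.

Consider any table with $m$ rows per view, one of which is distinguished in each view. Write it as $(y,Z)$, where $y$ is the distinguished tuple and $Z$ lists the other rows in random order. Let $S(y,Z)$ be the probability that steps 2 and 3, applied to this table, return an alignment containing $y$.

For a table with $k$ rows per view, let $F_k$ be the average over all alignments of the product of $\bar g$ over their tuples. This is the density of a $\bar Q$-instance of size $k$ with respect to independent rows. Say that an alignment *splits* $y$ if it puts the $K$ distinguished rows in $K$ different tuples. Write
$$\frac{F_m(y,Z)}{F_{m-1}(Z)}=V(y,Z)+V'(y,Z),$$
where $V$ collects the terms from splitting alignments and $V'$ collects the others. We compare two laws of $(y,Z)$.

*The law $\mathsf H$.* Here $y\sim P$, and $Z$ is an independent $\bar Q$-instance of size $m-1$. Its density with respect to $P(dy)\Gamma^{\otimes(m-1)}(dZ)$ is $F_{m-1}(Z)$. Given the marks in step 2, the deleted tuples are independent samples from $\bar Q$, and the tuples of $Z$ take their place. Up to an event of probability $o(1)$, the decoder therefore sees a true $P$-instance in which $y$ is one of $n$ exchangeable objects. Hence $\mathbb E_{\mathsf H}S\ge\alpha-o(1)$.

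*The law $\mathsf R$.* Here we apply step 1 to a hidden-tuple problem of length $N$ and let $y$ be the hidden tuple. If a hidden row is discarded, we set $Z=\bot$ and $S=0$. The rows that are not hidden produce independent tuples with law $\bar Q$. Given $y$, the partners of each hidden row have density $\zeta\bar g$ on the event that they are kept. The random order of $Z$ makes the resulting alignment uniform among the splitting ones. So the density of $\mathsf R$ is $\zeta^K$ times the average of $\prod\bar g$ over splitting alignments. This gives
$$\mathsf R\ge\zeta^K\,V\,\mathsf H.\tag{4}$$

### A.3 The subpopulation absorbs a defect

**Lemma 8.** *For every fixed $\epsilon>0$, we have $V\ge n^{-\epsilon}$ with high probability under $\mathsf H$.*

*Proof.* We first draw $y$ from $\bar Q$ in place of $P$, with $Z$ unchanged.

*Entropy.* Take a $\bar Q$-instance $Y$ of size $m$, with true alignment $\Pi$. Let $\tau$ be the index tuple of $\Pi$ that contains the first row of view 1. Its features $y$ and the remaining rows $Z$ have the law under consideration. By Bayes' rule,
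$$\mathbb P(\tau\mid Y)=\frac{\bar g(y)}{m^{K-1}(V+V')}.$$
With $\bar C=D(\bar Q\|\Gamma)$, the conditional entropy of $\tau$ is therefore
$$\operatorname{Ent}(\tau\mid Y)=(K-1)\log m-\bar C+\mathbb E\log(V+V').$$
The alignment consists of $m$ such tuples, and $I(\Pi;Y)\le m\bar C$. Subadditivity and symmetry give
$$m\operatorname{Ent}(\tau\mid Y)\ge\operatorname{Ent}(\Pi\mid Y)\ge(K-1)\log m!-m\bar C.$$
Since $\log m!\ge m\log m-m$, we obtain
$$\mathbb E\log(V+V')\ge-(K-1).\tag{5}$$

*First moment.* A uniform alignment groups the distinguished rows according to a given partition $\mathcal P$ with probability at most $m^{|\mathcal P|-K}$. When we average over $Z$, its density $F_{m-1}$ cancels the denominator of $V+V'$. Integrating out $Z$ then leaves one marginal density of $\bar Q$ for each block of $\mathcal P$. Define
$$\xi_{\mathcal P}(y)=\prod_{B\in\mathcal P}\frac{g_B(y^B)}{m^{|B|-1}}.$$
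Using $\bar Q\le Q/\zeta$, we get
$$\mathbb E[V\mid y]\le\zeta^{-K},\qquad \mathbb E[V'\mid y]\le\zeta^{-K}\sum_{|\mathcal P|<K}\xi_{\mathcal P}(y).\tag{6}$$

Every partition in this sum has a block with at least two views. Apply (2) and (F2) to $Q$, and use Definition 1. For some fixed $\epsilon_0>0$, each $\log\xi_{\mathcal P}$ then has mean at most $-3\epsilon_0\log n$ and variance $O(\log n)$ under $Q$. Under $\bar Q\le Q/\zeta$, it follows that $\xi_{\mathcal P}\le n^{-2\epsilon_0}$ with high probability and $\mathbb E\log^+\xi_{\mathcal P}=O(\sqrt{\log n})$.

Markov's inequality and (6) show that $V'\le n^{-\epsilon_0}$ with high probability. Jensen's inequality and (6) show that $\mathbb E\log^+(V+V')=O(\sqrt{\log n})$. By (5), the negative part of $\log(V+V')$ also has expectation $O(\sqrt{\log n})$. So $V+V'\ge\exp(-\log^{3/4}n)$ with high probability, and hence
$$V\ge\tfrac12\exp(-\log^{3/4}n)\quad\text{with high probability.}\tag{7}$$
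As $\bar Q$ and $Q$ are close in total variation, (7) also holds when $y\sim Q$.

*Passing from $Q$ to $P$.* Let $y\sim Q$. Obtain $\tilde y\sim P$ by keeping the $P^0$ coordinates and multiplying the weak coordinates by $(I+E)^{1/2}(I+(1-x)E)^{-1/2}$. Then
$$\mathbb E\|\tilde y-y\|^2=O(\|E\|_F^2)=O(\log n).$$
Consider a tuple made of the row $y^a$ and arbitrary rows $z^c$ of $Z$, for $c\ne a$. In either $\log f$ or $\log g$, the terms that involve the weak coordinates of $y^a$ are
$$-\tfrac12(y^a)^\top(\Omega-I)_{aa}\,y^a-\sum_{c\ne a}(z^c)^\top\Omega_{ca}\,y^a,$$
where $\Omega=(I+sE)^{-1}$ with $s=1$ or $s=1-x$.

We have $\|\Omega-I\|_F=O(\sqrt{\log n})$, and the weak coordinates of $y^a$ and of $\tilde y^a$ are standard Gaussian. The two quadratic terms thus have the same mean and variance $O(\log n)$, so they differ by $O_{\mathbb P}(\sqrt{\log n})$.

Next, $\|\Omega_{ca}\|_{\rm op}=O(h)$, so $\|\Omega_{ca}(\tilde y^a-y^a)\|=O_{\mathbb P}(h\sqrt{\log n})$. Each row of $Z$ is independent of $y$ and has density at most $1/\zeta$ with respect to its Gaussian marginal. By a union bound over the rows, the linear terms change by $O_{\mathbb P}(h\log n)$, uniformly in the choice of the $z^c$.

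By (3), replacing $y^a$ with $\tilde y^a$ therefore changes $\log\bar g$ by $o_{\mathbb P}(\log n)$, uniformly over these tuples. A splitting alignment contains $K$ such tuples, and its other factors do not involve $y$. Hence $\log V(\tilde y,Z)-\log V(y,Z)=o_{\mathbb P}(\log n)$. The lemma now follows from (7). ∎

### A.4 Amplification

Fix $\epsilon>0$ with $2\epsilon<\min\{\eta,\lambda-\theta\}$. Let $\bar s(y)$ be the probability that one call on lists of length $N$ finds the hidden tuple, given its features $y$. Apply Lemma 7 with $X=y$, using (4) and Lemma 8. It shows that $\bar s(y)\ge n^{-2\epsilon}$ with probability at least $\alpha-o(1)$.

On lists of length $L$, each call uses fresh uniform $N$-subsets of the $K$ lists. They contain the hidden tuple with probability $(N/L)^K$. Fix $y$ and its position. Given that the hidden tuple is selected, let $W$ be the set of other selected rows and let $s_W\in[0,1]$ be the success probability given their features. Put $s=\mathbb E_Ws_W$. This is a function of the input lists with mean $\bar s(y)$.

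The function $s_W$ is symmetric in the rows of each list. Its Hoeffding decomposition therefore has the form $s_W=\sum_{U\subseteq W}\phi_U$, with orthogonal terms $\phi_U$ that do not depend on $W$. Since $\mathbb P(U\subseteq W)\le N/L$ for nonempty $U$,
$$\operatorname{Var}s=\sum_{U\ne\varnothing}\mathbb P(U\subseteq W)^2\,\mathbb E\phi_U^2\le\frac NL\operatorname{Var}s_W\le\frac NL\,\bar s(y).$$
If $\bar s(y)\ge n^{-2\epsilon}$, Chebyshev's inequality gives $s\ge n^{-2\epsilon}/2$ with high probability. On such an input, the calls succeed independently, each with probability at least $n^{-K(\lambda-\theta)-2\epsilon-o(1)}$. One of the $\lceil n^{K(\lambda-\theta)+\eta}\rceil$ calls then succeeds with high probability. ∎

## Appendix B. Proof of Theorem 3

**The law.** Put $w=\epsilon/2$, $u=K-1-w+w/(2K)$ and $\sigma=n^{-u}$. Under $P^0$, the scalars $X^1,\dots,X^{K-1}$ are independent $N(0,\log^2n)$, and
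$$X^K=-\sum_{a<K}X^a+\sigma G,$$
where $G$ is an independent standard normal variable. Then $u([K])=u$, and $u(B)=0$ for every proper subset $B$. The weak group has $\lceil\log^2n\rceil$ equicorrelated coordinates, scaled so that $w([K])=w$.

In units of $\log n$, the singleton partition has divergence $u+w>K-1$. Every other nontrivial partition has at most $K-1$ blocks and divergence at least $u>K-2$. Hence $\liminf J/\log n>1$.

Take $x=1/K$ and $\theta=1-3w/(2K^2)$. Then $\theta<1-x^2w$, and
$$(K-1)\theta-u-(1-x)^2w=\frac{w}{2K^2}>0.$$
For proper subsets, $w(B)\le w<\theta$. So $\theta$ is an ambiguous exponent, and $K(1-\theta)\le w/2$.

**Part (a).** Sort the partial sums of the scalars over each half of the views, and list all tuples whose scalars sum to at most $\sigma\log n$ in absolute value. With high probability this includes every true tuple. For a false tuple the sum is Gaussian with variance at least $\log^2n$. The expected number of false tuples listed is therefore at most $n^K\sigma\le n^{1+w}$. Now apply (F1).

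**Part (b).** Map each input $z\in\mathbb Z_M$ to the residue $(z+U)/M\in\mathbb R/\mathbb Z$, with independent $U$ uniform on $[0,1]$. Add independent $N(0,\sigma^2)$ noise to the residues in the last list.

Let $\varphi$ be the $N(0,\sigma^2)$ density and $\phi_a$ the marginal density of $X^a$. A circle denotes periodization, as in $\varphi^\circ(r)=\sum_{k\in\mathbb Z}\varphi(r+k)$. Since $M\sigma\to\infty$, the residues are within $o(1)$ in total variation of the following law, which we use from now on. The planted residues have joint density $\varphi^\circ(r_1+\dots+r_K)$, and all others are independent and uniform.

Lift each residue $r$ of list $a$ to a point $v\in r+\mathbb Z$, chosen with probability $\phi_a(v)/\phi_a^\circ(r)$. Attach independent standard Gaussian weak coordinates. Let $X$ consist of the residues and the planted position, let $Y$ be the lifted lists, and call their joint law $\mathsf R$. Let $\mathsf H$ be the law of the same variables when $Y$ is a hidden-tuple problem of length $n$.

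Poisson summation gives $\phi_a^\circ=1+O(e^{-\log^2n})$ uniformly, so the $X$-marginals of $\mathsf H$ and $\mathsf R$ are within $o(1)$. The hidden scalars have density
$$\varphi\Big(\sum_av_a\Big)\prod_{a<K}\phi_a(v_a)\ \text{ under }\mathsf H,\qquad \varphi^\circ\Big(\sum_av_a\Big)\prod_{a\le K}\frac{\phi_a(v_a)}{\phi_a^\circ(v_a)}\ \text{ under }\mathsf R.$$
Let $f_{\rm weak}$ be the likelihood ratio of the weak coordinates of the hidden tuple. Since $\varphi\le\varphi^\circ$,
$$\frac{d\mathsf H}{d\mathsf R}\le(1+o(1))\frac{f_{\rm weak}}{\phi_K(v_K)}.$$
By (2) and (F2), this is at most $n^{w+o(1)}$ with high probability under $\mathsf H$.

Apply Lemma 7, with $S$ the success probability of the procedure of Theorem 2 for $\lambda=1$ and $\eta=w/8$. It shows that $\lceil n^{w+w/8}\rceil$ independent lifts of the same residues find the planted tuple with probability $\alpha-o(1)$. We check the sum of each returned tuple in $\mathbb Z_M$. The total cost is at most $n^{c+7w/4+o(1)}=O(n^{c+\epsilon})$. ∎

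## Appendix C. Proof of Theorem 4

Put $\mu=\rho\sqrt d$, so that $\mu^2/2=(D/e)\log n$.

Consider $K$ lists of $L$ rows, where $\log n\le L\le d/K$. Suppose that $r$ prescribed disjoint tuples have law $P_{H,D}$ and that the other rows are independent standard Gaussian vectors. Call two rows *linked* if they belong to the same prescribed tuple and their views are adjacent in $H$. Order all rows by view, and let $o_1,o_2,\dots$ be their Gram–Schmidt basis.

**Lemma 9.** *The relative entropy of this law with respect to the following one is $O(rL\log n/d)$. Draw independent variables $T_{ji}$, for $i<j$, with law $N(\mu,1)$ for linked pairs and $N(0,1)$ otherwise. Then set successively*
$$y_j=\sum_{i<j}T_{ji}\,o_i+G_j^\perp,\tag{8}$$
*where $G_j^\perp$ is a fresh standard Gaussian vector projected orthogonally to $o_1,\dots,o_{j-1}$.*

*Proof.* We use the chain rule over rows. A row outside the prescribed tuples is conditionally standard Gaussian under both laws. For a row $j$ inside one, the two conditional laws are
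$$N\Big(\sum_i\beta_iy_i,\ vI_d\Big)\qquad\text{and}\qquad N\Big(\rho\sqrt d\sum_iA_io_i,\ I_d\Big).$$
Here $i$ runs over the earlier rows of the same tuple, and $A_i$ indicates whether $i$ and $j$ are linked. Gaussian regression gives $\beta_i=\rho A_i+O(\rho^2)$ and $v=1+O(\rho^2)$.

Under the first law, the projection of $y_i$ onto the span of the earlier rows has expected squared norm $O(L+\log n)$. The squared norm of its residual is $(1+O(\rho^2))\chi^2_{d-i+1}$. Hence $\mathbb E\|y_i-\sqrt d\,o_i\|^2=O(L)$. The two conditional means therefore differ by $O(\rho^4d+\rho^2L)$ in expected squared norm, and the variances contribute $O(\rho^4d)$ to the relative entropy. Both terms are $O(L\log n/d)$. Summing over the $Kr$ rows proves the lemma. ∎

**Part (a).** With $x=1/K$ and $H$ balanced, Definition 1 holds whenever
$$\frac{D(K-1)}{K^2}<\theta<1-\frac D{K^2}.$$
Since $D<K$, this interval contains $1-1/K$. Choose $\theta>1-1/K$ in it, and choose $\eta>0$ with $K(1-\theta)+\eta<1$. Then choose $\lambda<1$ so close to one that
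$$\lambda>\max\{\theta,D/K\},\qquad c+K(1-\theta)+\eta<\lambda(c+1).$$
Given a planted $H$ problem with parts of size $L$, put $n=\lceil L^{1/\lambda}\rceil$.

Let $\phi$ be the standard normal density. Let $\phi_1$ be the $N(\mu,1)$ density conditioned on $(-\infty,\mu+\log^{1/4}n]$. Then $\phi_1/\phi\le n^{D/e+o(1)}\le1/p$, because $1/p=n^{\lambda K/e+o(1)}$.

For a pair of vertices in adjacent parts, draw $T_{ji}$ from $\phi_1$ if the edge is present, and from $(\phi-p\phi_1)/(1-p)$ otherwise. For all other pairs draw it from $\phi$. The unplanted entries are independent and exactly standard normal. The $e$ planted entries are within $o(1)$ of $N(\mu,1)$ in total variation.

Form the rows (8), at cost $O(L^2d)$. By Lemma 9 with $r=1$, they are within $o(1)$ of a hidden-tuple problem of length $L$. Apply Theorem 2 and keep the returned tuples that are copies of $H$. The total cost is $O(n^{c+K(1-\theta)+\eta})=O(L^{c+1})$.

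**Part (b).** Compute the Gram–Schmidt coefficients $T_{ji}=\langle y_j,o_i\rangle$ of the instance, and all inner products between rows. This costs $O(n^2d)$. Apply Lemma 9 with $r=L=n$, which is allowed because $\beta>2$. Up to $o(1)$ in total variation, the coefficients are independent normal variables given the true alignment, with mean $\mu$ on true pairs and mean zero elsewhere.

Now put $L=\lceil n^{1-1/K}\rceil$ and $p=L^{-2/(K-1)}=n^{-2/K+o(1)}$. Join two rows of different views if their coefficient exceeds the upper $p$-quantile of $N(0,1)$. A false pair is joined with probability $p$. A true pair is joined with probability $p_1\to1$, because $D>K-1$ gives $D/e>2/K$.

Let $N=\lceil n^{1-2/K}\rceil$, and repeat the following $\lceil n^2\log n\rceil$ times. Choose $N$ random rows in each view, pad each part to size $L$ with new vertices and independent edges of probability $p$, shuffle, and run the finder. Apply (F1) to all returned tuples of original rows. Given the inner products, each test costs $O(1)$. This stage takes $O(n^2L^c\log n)=O(n^{c+2})$ operations.

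It remains to show that a fixed true tuple is returned with high probability. With high probability some sample contains it, and we consider the first such sample. The tuple is a clique with high probability. It therefore suffices to show that the other true pairs in the sample change the law of the graph by $o(1)$.

Their likelihood ratio with respect to independent edges has second moment
$$\mathbb E\Big(\frac{p_1^2}p+\frac{(1-p_1)^2}{1-p}\Big)^R\le\mathbb E\,p^{-R}.$$
Here $R$ counts the pairs of sampled rows that lie together in both of two independent uniform alignments of the other $n-1$ objects. These pairs form disjoint cliques.

Fix disjoint sets $B_1,\dots,B_k$ of sampled rows, each with at most one row per view. Expose the objects of their rows one at a time. A uniform alignment keeps every $B_i$ together with probability at most $\prod_i(n-N)^{1-|B_i|}$. Summing over all such families gives
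$$\mathbb E\,p^{-R}\le\exp\Big(\sum_{j=2}^K\binom KjN^j(n-N)^{2-2j}p^{-\binom j2}\Big).$$
The $j$th term is $n^{2-j+j(j-3)/K+o(1)}$. Its exponent is convex in $j$, and equals $-2/K$ at $j=2$ and $-1$ at $j=K$. So the second moment tends to one, as required. ∎

## Appendix D. Proof of Theorem 6

Put $q=K-t$. Theorem 4(a) gives a finder with success probability bounded away from zero and $O(L^{c+1})$ operations, at edge density $p=L^{-1/t-1/q}$. Since $q\ge t^2/\kappa$, we have $1/t+1/q<1/(t-\kappa)$. As $\kappa<1$, it follows that
$$Lp^{t-1}\ge Lp^{t-\kappa}\to\infty.\tag{9}$$

Map the $L$ coordinates of the parity problem injectively, uniformly at random, into the $tL$ vertices of the $t$ left parts. In each sample, give the unused vertices fresh uniform signs. With probability at least $t!/t^t$, the set $S$ has one vertex in each left part. Condition on this event.

**One row of the graph.** Take $k=\lfloor\log_2(1/p)\rfloor$ fresh samples. Give a left vertex the bit one if its sign is $+1$ in all $k$ samples and an independent coin with bias $2^kp$ shows heads. Otherwise give it the bit zero.

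Each bit is Bernoulli$(p)$. The bits outside $S$ are independent of each other and of those in $S$. Any $t-1$ bits in $S$ are independent, and all $t$ equal one with probability $(1+\delta)^kp^t\ge p^{t-\kappa}/2$.

Use this row with probability $\big[Lp^t((1+\delta)^k-1)\big]^{-1}$, which is at most one for large $L$ by (9). Otherwise use independent Bernoulli$(p)$ bits. A law on $\{0,1\}^t$ is determined by its proper marginals and its mass at the all-ones vector $\mathbf 1$. The law of the bits in $S$ is therefore
$$\nu(z)=\pi(z)+\frac{(-1)^{t-|z|}}L,\qquad \pi=\mathrm{Bernoulli}(p)^{\otimes t}.$$

**Comparison with a planted row.** Let $\nu'=(1-1/L)\pi+L^{-1}\delta_{\mathbf 1}$, where $\delta_{\mathbf 1}$ is the point mass at $\mathbf 1$. For $z\ne\mathbf 1$, we have $|\nu(z)-\nu'(z)|\le2/L$ and $\nu'(z)\ge p^{t-1}/4$. At $z=\mathbf 1$, the difference is $p^t/L$ and $\nu'(z)\ge1/L$. By (9),
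$$\chi^2(\nu\|\nu')=O\big(L^{-2}p^{1-t}+L^{-1}p^{2t}\big)=o(1/L).$$

**The reduction.** Generate $qL$ independent rows, one for each vertex of the $q$ right parts. By the last bound, the graph is within $o(1)$ in total variation of the following one. All edges between the two sides appear independently with probability $p$, and each right vertex is independently joined to all of $S$ with probability $1/L$.

With probability at least $e^{-q}$, exactly one vertex of each right part is joined in this way. Conditional on this event, the graph is an instance of the planted $H$ problem. The finder therefore lists a copy with left side $S$ with probability bounded away from zero.

Repeat the construction $\lceil\log L\rceil$ times. For each listed left side, estimate the mean of its parity from $O(\log L)$ fresh samples. This mean is $\delta$ for $S$ and zero for every other set. Hoeffding's inequality and a union bound identify $S$ with high probability. The total cost is $L^{c+1+o(1)}$. ∎
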